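\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\Power}{{\rm Power}}
\newcommand{\Miss}{{\rm Miss}}
\newcommand{\one}{\mathbf{1}}
\def\ep{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}

\begin{document}

\title{Limits of Power for Detection of Overlapping\\ Gaussian Peaks at Poisson Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest attainable fraction of missed peaks under false discovery rate (FDR) control is studied when peaks may overlap. The peaks have a known Gaussian shape, lie at the points of a Poisson process of any fixed intensity in a large cube of $\R^N$, and are observed in white noise. Their amplitudes are random multiples of a signal strength $a$, spread over a ratio greater than two, and each detection may be credited to one peak only. For small FDR levels $\alpha$, put $\eta=\{\log(1/\alpha)/a^2\}^{1/4}$. When $N\ge2$, the optimal missed fraction has exact order $\min(1,\eta^N)$. When $N=1$ and $\alpha\le\eta\to0$, it equals $\eta\exp\{(3/2+o(1))(4b\lambda\log(1/\eta))^{2/3}\}$, where $b$ is the peak width and $\lambda$ the intensity. The lower bound of order $\min(1,\eta^N)$ holds for every peak shape with two square-integrable derivatives. Thus the rate $O(a^{-2})$, obtained by Cheng and Schwartzman for disjoint peaks, is out of reach of every procedure in this model when $N\le3$. Testing of local maxima with a fixed Gaussian kernel is not even power consistent.
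\end{abstract}

{\bf Keywords:} false discovery rate; Gaussian quadrature; image analysis; interpolation; Poisson process; super-resolution.

\section{Introduction}

Counting point sources in a blurred and noisy image is a basic task in fluorescence microscopy and in astronomy. A detection method should find nearly all of the sources while reporting few that do not exist. This paper asks how many must be lost when the sources are scattered at random, so that their images sometimes overlap.

Schwartzman, Gavrilov and Adler \cite{SGA} cast peak detection on the line as multiple testing of local maxima, and Cheng and Schwartzman \cite{CS} carried their STEM algorithm to dimension $N$. For peaks of strength at least $a$, occurring with positive density in a cube of side $L$, Theorems 3 and 5 of \cite{CS} give asymptotic FDR control and power $1-O(a^{-2}+L^{-N/2})$, provided $(\log L)/a^2\to0$. Those results assume that the smoothed peaks have disjoint supports, a restriction described there as not crucial in practice. However, independently placed molecules of positive density violate it in every large image. It is therefore natural to ask what remains of the rate $a^{-2}$, for STEM or for any other method.

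Much is known about a single cluster of sources. Two sources can be told from one when their distance exceeds a multiple of $a^{-1/2}$ \cite{SM,KMW}. For $n$ sources the worst-case separation needed to count them is of order $a^{-1/(2n-2)}$ \cite{LZ}. See \cite{GN} for the order of a Gaussian mixture, and \cite{WLJC} for the Bayes risk of locating a fixed number of sources. Recovery guarantees for positive sources \cite{MC,SRR} and estimates for multivariate Fourier matrices \cite{Li} concern exact data or depend on a bound for the local number of sources. A Poisson process obeys no such bound. Clusters of all sizes occur, and the larger ones, although rarer, are harder to resolve. The question is which of them determine the power.

We score detections by one-to-one matching with the true sources, as is customary in localization microscopy \cite{Sage}. For a small FDR level $\alpha$, let
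\begin{equation}\label{eq:eta}
\eta=\left\{\log(1/\alpha)/a^2\right\}^{1/4}.
\end{equation}
In white noise, with amplitudes spread over a ratio greater than two, the findings are as follows.
\begin{enumerate}[label={(\arabic*)}]
\item {\em Lower bound}: for any peak shape with two square-integrable derivatives, every procedure misses a fraction at least $c\min(1,\eta^N)$ of the peaks. At fixed $\alpha$ this is of order $a^{-N/2}$.
\item {\em Local maxima}: for Gaussian peaks and a fixed Gaussian kernel, the power of STEM stays away from one as $a\to\infty$.
\item {\em Images and volumes}: for Gaussian peaks, $N\ge2$ and $L^N\ge C\log a$, the lower bound is attained up to a constant, at every intensity. Close pairs determine the rate.
\item {\em The line}: for $N=1$, under the same conditions and with $\alpha\le\eta\to0$, pairs do not determine the rate. Clusters whose size grows like $\log^{2/3}(1/\eta)$ contribute an extra factor, whose logarithm is found with its exact leading constant.
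\end{enumerate}

The main tool for the upper bounds is a tail estimate for entire functions that equal one at the origin and vanish on a whole Poisson process (Theorem \ref{thm:interp}). Several ingredients are borrowed. Minimizing a count over a confidence set follows Donoho \cite{Donoho}, and is used for point sources in \cite{LZ}. Counting atoms by quadratic forms is classical in mixture models \cite{Lindsay}. Products of interpolants over separated subsets appear in \cite{MC,Li}, and the removal of several nodes by one hyperplane in \cite{Li}. Moment matching by Gaussian quadrature is also a standard device for mixtures \cite{Lindsay,WY}. What is added here is the control of clusters of unbounded size, with enough precision for the two bounds to meet.

\section{The detection problem}

\subsection{The model}
We observe
\begin{equation}\label{eq:model}
y(t)=a\sum_{j=1}^J\theta_jh(t-\tau_j)+z(t)=a\,(h*\nu)(t)+z(t),\qquad t\in\R^N,
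\end{equation}
where $\nu=\sum_j\theta_j\delta_{\tau_j}$ is the configuration of sources and $z$ is standard Gaussian white noise, independent of $\nu$. Let $U(L)=(-L/2,L/2)^N$, and let $\phi_b$ be the centered Gaussian density with covariance $b^2I$. Two conditions will be used.
\begin{enumerate}
\item[(C1)] $a\ge1$, $L\ge1$, and $h$ and its derivatives of order at most two are in $L^2(\R^N)$. The $\tau_j$ form a Poisson process of intensity $\lambda>0$ on $U(L)$. The $\theta_j$ are independent marks in $[1,\Theta]$, where $\Theta>2$, with a density $p$ bounded above and away from zero on that interval.
\item[(C2)] $h=\phi_b$ and $\lambda L^N\ge4N\log a$.
\end{enumerate}
The intensity $\lambda$ corresponds to $A_1$ in \cite{CS}. The requirement $\Theta>2$ means that two dim sources can be as bright as a single one.

Positive constants $c,C,\alpha_0$ may change from line to line. They may depend on $N,h,\lambda,p$, on the tolerance $r$ below, and on fixed auxiliary parameters such as the kernel bandwidth, but not on $a$, $\alpha$ or $L$. We always take $\alpha_0\le1/e$.

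\subsection{Error definitions and power}
A {\em procedure} is a measurable, possibly randomized, rule that produces from $y$ a finite list of $R$ points, with repetitions allowed. Fix a tolerance $r>0$. Let $W$ be the largest size of a one-to-one matching between listed points and sources in which partners are at distance at most $r$. With $V=R-W$, set
\[
\FDR=\E\left\{\frac{V}{R\vee1}\right\},\qquad \Power=\E\left(\frac WJ\right),
\]
where $W/J=1$ if $J=0$. These agree with the definitions in \cite{CS} when the supports are disjoint balls of radius $r$, each holding at most one detection. Under overlap they are stricter, because one detection cannot account for several molecules. The object of study is
\[
\Miss(\alpha)=\inf\{1-\Power:\ \FDR\le\alpha\},
\]
where the procedures may use all parameters of the model.

\section{Limits of detection}

\subsection{A bound for all procedures}
\begin{thm}\label{thm:lower}
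Under (C1), for every $N\ge1$ and $0<\alpha\le\alpha_0$,
\[
\Miss(\alpha)\ge c\min(1,\eta^N).
\]
\end{thm}

The proof is in Section \ref{sec:lower}. The theorem covers smooth peaks of compact support. For $N\le3$ and large $L$, it shows that the rate $O(a^{-2}+L^{-N/2})$ cannot be extended to this model by any change of algorithm.

\subsection{Testing of local maxima}
When $h=\phi_b$, smoothing with $\phi_\gamma$ gives
\begin{equation}\label{eq:smooth}
y_\gamma=\phi_\gamma*y=a\,g*\nu+z_\gamma,\qquad g=\phi_\beta,\quad\beta^2=b^2+\gamma^2.
\end{equation}

\begin{prop}\label{prop:stem}
Assume (C1) with $h=\phi_b$, and fix $\gamma>0$. For all sufficiently large $a$, every procedure that lists distinct local maxima of $y_\gamma$ has $\Power\le1-c$.
\end{prop}

This holds however the p-values, the pre-threshold and the testing rule are chosen. The loss occurs when the candidates are formed, since a close pair yields only one of them.

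\section{Detection of peaks by local counting}

\subsection{The algorithm}
For $x\in\R^N$ define the local norm $\|f\|_x=\int|f(t)|e^{-|t-x|}dt$. Let $\mathcal Q$ be the countable set of measures with finitely many atoms, all at rational points and of rational weight at least one. Enumerate it once and for all. Fix a lattice whose open balls of radius $r/4$ cover $\R^N$. Let $x_1,x_2,\dots$ be the lattice points, at most $CL^N$ in number, whose balls meet $U(L)$.

\begin{alg}\label{alg}
Let a bandwidth $\gamma$, a threshold $u$ and a level $\alpha$ be given.
\begin{enumerate}[label={(\arabic*)}]
\item {\em Smoothing}: compute \eqref{eq:smooth}.
\item {\em Local fits}: for each $i$, put
\[
u_i=\max\Big\{u,\,1+\inf_{\nu'\in\mathcal Q}\|y_\gamma-a\,g*\nu'\|_{x_i}\Big\},\qquad
\mathcal C_i=\{\nu'\in\mathcal Q:\|y_\gamma-a\,g*\nu'\|_{x_i}<u_i\},
\]
and let $\hat\nu_i$ be the first element of $\mathcal C_i$.
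\item {\em Cells}: let $r_i$ be the smallest radius in $[r/4,r/2]$ that maximizes the distance from the sphere $\partial B(x_i,r_i)$ to the atoms of $\hat\nu_i$. Put $D_i=B(x_i,r_i)\setminus\bigcup_{l<i}B(x_l,r_l)$.
\item {\em Counts}: let $\hat k_i$ be the least number of atoms that a member of $\mathcal C_i$ has in $D_i$. If $\sum_i\hat k_i\ge\alpha L^N$, list each $x_i$ exactly $\hat k_i$ times. Otherwise list nothing.
\end{enumerate}
\end{alg}

Step (3) keeps the cell boundaries away from the sources, so that unresolved clusters are not cut. The algorithm uses $a$ and $b$. Its purpose is to show what is statistically attainable, and no claim of computational efficiency is made.

\subsection{Error control and optimal power}
\begin{thm}\label{thm:upper}
Assume (C1) and (C2), and fix $\gamma>0$. There is a constant $C_1$ such that, for $0<\alpha\le\alpha_0$, Algorithm \ref{alg} with $u=C_1\sqrt{\log(1/\alpha)}$ has the following properties.

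(i) In every dimension, $\FDR\le\alpha$.

(ii) If $N\ge2$, then $\Power\ge1-C\eta^N$. Consequently,
\[
c\min(1,\eta^N)\le\Miss(\alpha)\le C\min(1,\eta^N).
\]
\end{thm}

The proof occupies Sections \ref{sec:fdr} and \ref{sec:power}. In a planar image, the optimal missed fraction at a fixed level is thus of order $1/a$. Since the bounds are uniform in $\alpha$, one may also take $\alpha=L^{-N}$, which corresponds to a bounded number of false detections per image. For $N\ge2$ and large $L$, the missed fraction is then of order $\min\{1,(\log L)/a^2\}^{N/4}$. Hence the condition $(\log L)/a^2\to0$ of \cite{CS} is necessary and sufficient for power consistency at that level, while at a fixed level it is not needed.

\subsection{One-dimensional domains}
\begin{thm}\label{thm:line}
Assume (C1) and (C2) with $N=1$. As $\eta\to0$, uniformly over $a,L,\alpha$ with $\alpha\le\eta$,
\[
\Miss(\alpha)=\eta\exp\left\{\Big(\frac32+o(1)\Big)\big(4b\lambda\log(1/\eta)\big)^{2/3}\right\}.
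\]
The upper bound holds for all $\alpha\le\alpha_0$.
\end{thm}

For example, at level $\alpha=a^{-1/2}$ the missed fraction is $a^{-1/2}\exp\{(3/2+o(1))(2b\lambda\log a)^{2/3}\}$. When $\alpha>\eta$, Theorems \ref{thm:lower} and \ref{thm:line} give $\Miss(\alpha)=\eta^{1+o(1)}$, but we do not determine the correction factor.

The effect of dimension can be explained informally. On the line, a source is hidden when the product of its distances to its neighbors is small. Such a product can be small in many ways, and every cluster size contributes to first order in $\eta$. In higher dimensions, the neighbors must also be nearly aligned to have the same effect.

\subsection{Interpolation at Poisson points}
For a locally finite $S\subset\R^N\setminus\{0\}$ and $\kappa>0$, let $K_\kappa(S)\in[1,\infty]$ be the least $K$ for which some entire function $F$ on $\mathbb C^N$ satisfies
\[
F(0)=1,\qquad F|_S=0,\qquad |F(w)|\le Ke^{\kappa|w|^2}\quad(w\in\mathbb C^N).
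\]
Also put $M(S)=1+\sum_{\tau\in S}e^{-|\tau|}$. Both upper bounds come from the next result.

\begin{thm}\label{thm:interp}
Let $S$ be a Poisson process of intensity $\lambda$ on $\R^N$. Fix $\kappa>0$, and write $K=K_\kappa(S)$ and $M=M(S)$.

(i) If $N\ge2$, then $\E[M\one\{M^2K\ge s\}]\le Cs^{-N}$ for all $s>0$.

(ii) If $N=1$ and $\chi>2\lambda/\sqrt{2\kappa}$, then $\E[M^3K^{1-\delta}]\le C\exp\{\chi^2/(2\delta^2)\}$ for all sufficiently small $\delta>0$.
\end{thm}

\section{Technical details}

\subsection{Supporting results}
Let $\Lambda_n$ be the intensity measure of unordered $n$-tuples of sources, that is, the image of $(\lambda^n/n!)\prod_jp(\theta_j)\,d\theta_j\,d\tau_j$. The Mecke formula \cite[Theorem 4.4]{LP} states that, for measurable $f\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{\omega}f(\omega,\nu-\omega)=\int\E f(\omega,\nu)\,\Lambda_n(d\omega),
\end{equation}
where $\omega$ runs over the subconfigurations of $\nu$ with $n$ atoms. It holds in the same form for $S$.

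By Montel's theorem, $K_\kappa(S)$ is attained when finite, is lower semicontinuous in the points of a finite $S$, and is the increasing limit of its values on bounded parts of $S$. Replacing $F$ by $\{F(w)+\overline{F(\bar w)}\}/2$, we may take $F$ real on $\R^N$. Multiplying functions gives
\begin{equation}\label{eq:mult}
K_{\kappa+\kappa'}(S\cup S')\le K_\kappa(S)K_{\kappa'}(S').
\end{equation}
The dot product is extended bilinearly to $\mathbb C^N$.

For the next lemma, fix $\kappa<1/(8\beta^2)$ and let $K_j=K_\kappa(\{\tau_l-\tau_j:l\ne j\})$.

\begin{lemma}\label{lem:count}
Let $I$ index $k$ sources in $B(x,r)$, and let $0<m\le1$. Suppose that a positive measure $\nu'$ with finitely many atoms satisfies
\[
Ck\max_{j\in I}K_j^2\,\|g*(\nu'-\nu)\|_x<m^2
\]
for a sufficiently large constant $C$. Then $\nu'$ has at least $k$ atoms in $O=\bigcup_{j\in I}B(\tau_j,m)$.
\end{lemma}

\begin{proof}
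Take $x=0$. Suppose first that $f$ is entire and
\begin{equation}\label{eq:test}
|f(t+iv)|\le Ae^{-c|t|^2+c'|v|^2}\quad(t,v\in\R^N),\qquad c'<1/(2\beta^2).
\end{equation}
Then $\psi(t)=\int f(t+iv)g(v)\,dv$ satisfies $|\psi(t)|\le CAe^{-|t|}$. If $X,Y$ are independent with density $g$, the law of $X+iY$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives $g*\psi(t)=\E f(t+X+iY)=f(t)$. Hence
\begin{equation}\label{eq:dual}
\left|\int f\,d(\nu-\nu')\right|\le CA\|g*(\nu-\nu')\|_0.
\end{equation}

Choose $\kappa'\in(\kappa,1/(8\beta^2))$, let $F_j$ attain $K_j$, and put
\[
f_j(w)=F_j(w-\tau_j)e^{-\kappa'(w-\tau_j)\cdot(w-\tau_j)}.
\]
This function equals one at $\tau_j$ and zero at all other sources. If $\nu'$ had fewer than $k$ atoms in $O$, some $q=\sum_{j\in I}\xi_jf_j$, with $\xi$ a real unit vector, would vanish on them. Let
\[
f(w)=q(w)^2-m^{-2}\sum_{j\in I}f_j(w)^2\,(w-\tau_j)\cdot(w-\tau_j).
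\]
By the Cauchy--Schwarz inequality, $f\le0$ on $\R^N\setminus O$, so $\int f\,d\nu'\le0$. On the other hand, $\int f\,d\nu=\sum\theta_j\xi_j^2\ge1$. Since $2(\kappa+\kappa')<1/(2\beta^2)$, the function $f$ satisfies \eqref{eq:test} with $A=Ckm^{-2}\max_IK_j^2$. This contradicts \eqref{eq:dual}.
\end{proof}

\begin{lemma}\label{lem:shell}
Let $T\subset\{\rho/2\le|t|<\rho\}$ be finite and let $D\ge1$ be an integer. Divide $[-\rho,\rho)^N$ into $(2D)^N$ cubes $Q$ of side $\rho/D$, and put $e_D=\sum_Q(\#(T\cap Q)-3)_+$. There are $C_0\ge1$ and $C$, depending only on $N$, such that for all $\kappa>0$ and $n\ge C_0D+e_D$,
\[
K_\kappa(T)\le\max\{1,Cn/(\kappa\rho^2)\}^{n/2}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $\rho=1$. After removal of $e_D$ points, $T$ splits into $3\cdot2^N$ classes, each having mutual distances at least $1/D$. Consider one class $T'$. For odd $m$, let $\mathsf T_m$ be the Chebyshev polynomial and put
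\[
q(t)=\left\{\frac{\mathsf T_m(|t|/2)}{\mathsf T_m'(0)|t|/2}\right\}^{N+1}.
\]
This is a polynomial in $t\cdot t$, with $q(0)=1$ and $|q(t)|\le\{2/(m|t|)\}^{N+1}$ for real $|t|\le2$. By packing, $\sum_{\tau'\in T'\setminus\{\tau\}}|\tau-\tau'|^{-N-1}\le CD^{N+1}$ for $\tau\in T'$. So for some odd $m\le CD$, the matrix $(q(\tau-\tau'))_{\tau,\tau'\in T'}$ has unit diagonal and off-diagonal absolute row sums at most $1/2$.

There is thus a polynomial $G=\sum_{T'}c_\tau q(\cdot-\tau)$ with $G(\tau)=|\tau|^{-2D}$ on $T'$ and $|c_\tau|\le2\cdot4^D$. The absolute values of the coefficients of $\mathsf T_m$ sum to at most $3^m$, and $\#T'\le C^D$. Hence $|G(w)|\le C^D\max(1,|w|)^{CD}$. The polynomial $1-(w\cdot w)^DG(w)$ equals one at zero, vanishes on $T'$, and is bounded in modulus by $(1+C|w|^2)^{CD}$. The product over all classes is bounded by $(1+C_2|w|^2)^{C_0D/2}$ for suitable $C_0$ and $C_2\ge4$.

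If $C_2n\le\kappa$, multiply by $1-w\cdot w/|\tau|^2$ for each removed point $\tau$. The result is bounded by $(1+C_2|w|^2)^n\le e^{\kappa|w|^2}$. Otherwise multiply by the factors $1-w\cdot\tau/|\tau|^2$. The result is then bounded by
\[
\{2(1+C_2|w|^2)\}^{n/2}\le(2C_2n/\kappa)^{n/2}(1+\kappa|w|^2/n)^{n/2}\le(2C_2n/\kappa)^{n/2}e^{\kappa|w|^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:far}
Let $S$ be as in Theorem \ref{thm:interp}, with $N\ge1$. Fix $\kappa>0$ and $q\ge0$. For $0<\rho_0\le1$,
\[
\E\big[M(S)^qK_\kappa(S\setminus B(0,\rho_0))^N\big]\le\exp(C\rho_0^{-2}).
\]
\end{lemma}

\begin{proof}
All moments of $M(S)$ are finite. By H\"older's inequality, it suffices to bound the moment of order $6N/5$ of $K_\kappa(S\setminus B(0,\rho_0))$.

For $\rho\in2^{\mathbb Z}$ put $S_\rho=S\cap\{\rho/2\le|t|<\rho\}$ and $\kappa_\rho=c\min(\rho,1/\rho)^{1/4}$, with $c$ chosen so that $\sum_\rho\kappa_\rho\le\kappa$. Let $H=20C_0$ and $D_0=\max(20,\lceil\rho^{3/2}\rceil)$. For $D\ge D_0$, the cube counts of $S_\rho$ are dominated by independent Poisson variables $X$ of mean $\mu=\lambda(\rho/D)^N$. If $\mu\le1$, then $\E\mu^{-(X-3)_+}\le1+\mu^3$. Since $(2D)^N\mu^3\le2^N\lambda^3$, Markov's inequality gives
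\[
\P(e_D>HD)\le C\mu^{HD}.
\]
This is also trivially true if $\mu>1$.

Let $D^*$ be the least $D\ge D_0$ with $e_D\le HD$. Lemma \ref{lem:shell} with $n=1.05HD^*$ shows that $K_{\kappa_\rho}(S_\rho)^{6N/5}\le\Psi(D^*)$, where $\Psi(D)=\max\{1,CD/(\kappa_\rho\rho^2)\}^{0.63NHD}$. Now $D^*=D+1$ implies $e_D>HD$, and $0.63(D+1)\le2D/3$ for $D\ge20$. Therefore
\begin{equation}\label{eq:shellmoment}
\E K_{\kappa_\rho}(S_\rho)^{6N/5}\le\Psi(D_0)+C\sum_{D\ge D_0}\left[\max\Big\{1,\frac{CD}{\kappa_\rho\rho^2}\Big\}^{2/3}\frac{C\rho}{D}\right]^{NHD}.
\end{equation}

If $\rho$ exceeds a large constant, then $\kappa_\rho\rho^2=c\rho^{7/4}$. Thus $\Psi(D_0)=1$ and the maximum in \eqref{eq:shellmoment} is at most $D/\rho$. The bracket is at most $C(\rho/D)^{1/3}\le1/2$, and the whole expression is at most $1+C2^{-\rho}$.

For the remaining $\rho$ we have $\kappa_\rho\rho^2\ge c\rho^{5/2}$. Thus $\Psi(D_0)\le(C/\rho)^C$ and the bracket is at most $\{C/(D\rho^2)\}^{1/3}$. Since $\sum_D(x/D)^{AD}\le e^{Ax}$ for $A\ge1$, the expression is at most $\exp(C\rho^{-2})$.

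The shells are independent. Multiplying over $\rho>\rho_0$ and using \eqref{eq:mult} proves the lemma.
\end{proof}

\subsection{Interpolation}
\begin{proof}[Proof of Theorem \ref{thm:interp}]
(i) Order the points of $S$ so that $d_i=|\tau_i|$ increases. Let $k$ be the largest index with $d_k\le k^{-1/2}$, or zero if there is none. The other points lie outside $B(0,(k+1)^{-1/2})$. The contribution of $k=0$ is at most $Cs^{-N}$, by Markov's inequality and Lemma \ref{lem:far}.

Let $k\ge1$. We make a polynomial vanish at $\tau_1,\dots,\tau_k$ using at most $k$ factors $1-v\cdot w$. Each has $|v|\ge1$, and so satisfies
\[
|1-v\cdot w|\le C\sqrt k\,|v|\,e^{\kappa|w|^2/(2k)}.
\]
A single point $\tau_i$ requires $|v|=1/d_i$. For even $i$, let $\sigma_i$ be the sine of the angle between $\tau_{i-1}$ and $\tau_i$, and let $\tau_i^\perp$ be the component of $\tau_i$ orthogonal to $\tau_{i-1}$. One factor vanishes at both points if
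\[
v=\frac{\tau_{i-1}}{d_{i-1}^2}+\Big(1-\frac{\tau_{i-1}\cdot\tau_i}{d_{i-1}^2}\Big)\frac{\tau_i^\perp}{|\tau_i^\perp|^2},\qquad |v|\le\frac3{d_{i-1}\sigma_i}.
\]
Choosing the better option for each pair gives $K_{\kappa/2}(\{\tau_1,\dots,\tau_k\})\le A/d_1$, where
\[
A=C^k\prod_{\substack{3\le i\le k\\ i\text{ odd}}}\frac{\sqrt k}{d_i}\ \prod_{\substack{2\le i\le k\\ i\text{ even}}}\min\Big\{\frac1{\sigma_i},\frac{\sqrt k}{d_i}\Big\}.
\]
Note that $A$ depends on the direction of $\tau_1$ but not on $d_1$.

Apply \eqref{eq:mecke} to these $k$ points. Adding them multiplies $M$ by at most $k+1$. By \eqref{eq:mult}, their contribution is at most
\[
C^k\int_{d_1<\dots<d_k\le k^{-1/2}}\E\big[M\one\{(k+1)^2M^2K'A\ge sd_1\}\big]\,d\tau_1\cdots d\tau_k,
\]
where $K'=K_{\kappa/2}(S\setminus B(0,(k+1)^{-1/2}))$. Use polar coordinates, and integrate $d_1$ over $(0,\infty)$. This replaces the integrand by at most $C^ks^{-N}A^N\E[M^{2N+1}K'^N]$, and the expectation is at most $C^k$ by Lemma \ref{lem:far}.

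For independent uniform directions, $\P(\sigma_i\le x)\le Cx^{N-1}$. Hence $\E\min(1/\sigma_i,X)^N\le CX$ for any number $X\ge1$. After integration over directions, and including the polar weight, each even index contributes at most $C\sqrt k\,d_i^{N-2}\le Ck^{(3-N)/2}$. This is where $N\ge2$ is used. Each odd index $i\ge3$ contributes at most $Ck^{N/2}/d_i$. By the ordering, the product of these $1/d_i$ is at most $\prod_{i=2}^kd_i^{-1/2}$. The contribution of $k$ is therefore at most
\[
C^ks^{-N}k^{3k/4}\frac{(2k^{-1/4})^{k-1}}{(k-1)!}\le s^{-N}\frac{C^kk^{k/2}}{(k-1)!},
\]
which is summable in $k$.

(ii) Choose $\kappa_1<\kappa_2<\kappa$ with $2\lambda/\sqrt{2\kappa_1}<\chi$. Let $\tau_1,\dots,\tau_k$ now be the points of $S$ in $(-1,1)$. We have
\[
(1+|w|)^k\le\sqrt{k!}\,(2\kappa_1)^{-k/2}e^{\kappa_1(1+|w|)^2}\le C\sqrt{k!}\,(2\kappa_1)^{-k/2}e^{\kappa_2|w|^2}.
\]
The polynomial $\prod_i(1-w/\tau_i)$ thus gives $K_{\kappa_2}(\{\tau_i\})\le C\sqrt{k!}(2\kappa_1)^{-k/2}/\prod_i|\tau_i|$. The points outside $(-1,1)$ are independent of these, and are handled by Lemma \ref{lem:far} with $\kappa-\kappa_2$. Since $\int_{-1}^1|t|^{\delta-1}dt=2/\delta$, there is $\chi'<\chi$ such that, for small $\delta$,
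\[
\E[M^3K^{1-\delta}]\le C\sum_{k\ge0}\frac{(k+1)^3}{\sqrt{k!}}\left\{\frac{2\lambda}{\delta(2\kappa_1)^{(1-\delta)/2}}\right\}^k
\le C\sum_{k\ge0}(k+1)^3\Big(\frac{\chi'}{\chi}\Big)^k\frac{(\chi/\delta)^k}{\sqrt{k!}}.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Control of FDR}\label{sec:fdr}
Put
\[
Z_x=\|z_\gamma\|_x,\qquad\ep_x=(u+1+2Z_x)/a,\qquad M_x=\int e^{-|t-x|}d\nu(t).
\]
Each of these, like $\|f\|_x$, changes by a factor at most $e^{|x-x'|}$ when $x$ is moved to $x'$. The law of $Z_x$ does not depend on $x$, and Jensen's inequality gives $\E e^{cZ_x^2}\le2$. We abbreviate the subscript $x_i$ to $i$, and write $k_i$ for the number of sources in $D_i$.

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
Approximating $\nu$ from $\mathcal Q$ shows that $u_i\le u+1+Z_i$. Hence
\begin{equation}\label{eq:close}
\|g*(\nu'-\nu)\|_{x_i}\le\ep_i\qquad(\nu'\in\mathcal C_i).
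\end{equation}
For a positive measure $\nu'$, the quantities $\|g*\nu'\|_x$ and $\int e^{-|t-x|}d\nu'$ agree up to constant factors. Since all weights are at least one,
\begin{equation}\label{eq:atoms}
\hat k_i\le\#\{\text{atoms of $\hat\nu_i$ in }B(x_i,r)\}\le C(M_i+\ep_i).
\end{equation}

Only countably many spheres can arise in step (3), and almost surely none of them contains a source. If $Z_i<u$, a close enough rational approximation of $\nu$ therefore belongs to $\mathcal C_i$ and has $k_i$ atoms in $D_i$. In that case $\hat k_i\le k_i$. The cells are disjoint and $D_i\subset B(x_i,r)$, so $V\le\sum_i(\hat k_i-k_i)_+$. By \eqref{eq:atoms} and the independence of $\nu$ and $z$,
\[
\E V\le C\sum_i\E[(M_i+\ep_i)\one\{Z_i\ge u\}]\le CL^Ne^{-cu^2}\le\alpha^2L^N
\]
when $C_1$ is large. Since $R=0$ or $R\ge\alpha L^N$, it follows that $\FDR\le\alpha$.
\end{proof}

\subsection{Power}\label{sec:power}
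\begin{proof}[Proof of Theorem \ref{thm:upper}(ii) and of the upper bound in Theorem \ref{thm:line}]
Fix $\kappa<1/(8\beta^2)$. We claim that, for a large constant $C_3$,
\begin{equation}\label{eq:good}
C_3\ep_i(1+M_i)^3K_j^2<1\ \text{ for all }\tau_j\in D_i\quad\Longrightarrow\quad\hat k_i\ge k_i.
\end{equation}
We may assume $k_i\ge1$, so that $\ep_i\le1$. The boundary of $D_i$ lies in the spheres $\partial B(x_l,r_l)$ with $|x_l-x_i|\le r$. For these $l$, \eqref{eq:atoms} shows that $\hat\nu_l$ has at most $C(1+M_i)$ atoms in $B(x_l,r)$. By the pigeonhole principle and the choice of $r_l$, the $l$th sphere is at distance at least $3m$ from the atoms of $\hat\nu_l$, where $m=c/(1+M_i)$.

Apply Lemma \ref{lem:count} to $\hat\nu_l$ and to one source at a time, using \eqref{eq:close}. Every source in $D_i$ is within $m$ of an atom of $\hat\nu_l$, and hence at distance at least $2m$ from the $l$th sphere. Thus $B(\tau_j,m)\subset D_i$ whenever $\tau_j\in D_i$. Now apply the lemma to all $k_i\le CM_i$ sources in $D_i$ and to an arbitrary member of $\mathcal C_i$. This proves \eqref{eq:good}.

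Let $J_0=\sum_i(k_i-\hat k_i)_+$. Each cell with $\hat k_i<k_i$ contains a source violating the hypothesis of \eqref{eq:good}. Since $M_{\tau_j}\ge1$,
\[
J_0\le C\sum_{j=1}^JM_{\tau_j}\one\{C\ep_{\tau_j}M_{\tau_j}^4K_j^2\ge1\}.
\]
Take $\alpha_0\le\lambda/4$. If $J\ge\lambda L^N/2$ and $J_0\le\lambda L^N/4$, then $\sum_i\hat k_i\ge J-J_0\ge\alpha L^N$, so the list is issued and $J-W\le J_0$. In every case, therefore,
\[
1-W/J\le\one\{J<\lambda L^N/2\}+4J_0/(\lambda L^N).
\]
By the Poisson Chernoff bound and (C2), the first term has mean at most $e^{-\lambda L^N/8}\le a^{-N/2}\le\eta^N$. For the second, use \eqref{eq:mecke} and extend the Poisson process to $\R^N$, which can only increase $M$ and $K$. In the notation of Theorem \ref{thm:interp},
\begin{equation}\label{eq:master}
1-\Power\le\eta^N+C\,\E[M\one\{C\ep M^4K^2\ge1\}],
\end{equation}
where $\ep$ is independent of $S$ and distributed as $\ep_x$.

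If $N\ge2$, Theorem \ref{thm:interp}(i) bounds the last term by $C\E\ep^{N/2}\le C\eta^N$. Together with Theorem \ref{thm:lower}, this proves Theorem \ref{thm:upper}(ii).

If $N=1$, bound the indicator by $(C\ep M^4K^2)^{(1-\delta)/2}$. With $\ell=\log(1/\eta)$, Theorem \ref{thm:interp}(ii) gives
\[
1-\Power\le C\eta\exp\{\delta\ell+\chi^2/(2\delta^2)\}.
\]
The choice $\delta=(\chi^2/\ell)^{1/3}$ makes the exponent $\frac32(\chi\ell)^{2/3}$. Any $\chi>4b\lambda$ is allowed, by taking $\gamma$ small and $\kappa$ close to $1/(8\beta^2)$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}
The following lemma turns a family of hidden sources into a loss of power.

\begin{lemma}\label{lem:hidden}
Assume (C1) and let $n\ge1$. Let $\mathcal E$ be a measurable set of configurations of $n+1$ sources, and let $q$ map it measurably to configurations of $n$ sources. Suppose that, for every $\omega'\in\mathcal E$, the atoms of $\omega'$ and $q(\omega')$ together have diameter at most one and
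\[
a\|h*(\omega'-q(\omega'))\|_{L^2}\le\Delta.
\]
Suppose also that the image of $\Lambda_{n+1}|_{\mathcal E}$ under $q$ is at most $H\Lambda_n$. There is $c_0>0$, independent of $n$, such that with $m=c_0\Lambda_{n+1}(\mathcal E)/(nL^N)$,
\[
8H\alpha e^{\Delta^2}\le m\quad\Longrightarrow\quad\Miss(\alpha)\ge m/2.
\]
\end{lemma}

\begin{proof}
Fix a procedure with $\FDR\le\alpha$. Let $\omega$ have $n$ atoms and diameter at most one. Let $A_\omega$ be the event that more than $n$ listed points lie within $r+1$ of the atoms of $\omega$. Let $I_\omega(\nu)$ be the indicator that $\nu$ has no atom within $2r+4$ of them. Write $\P_\nu$ for the law of the data, and of any randomization, given the sources.

Let $V^*$ count the subconfigurations $\omega$ of $\nu$ for which $I_\omega(\nu-\omega)=1$ and $A_\omega$ occurs. Their $(r+1)$-neighborhoods are disjoint, and each contains an unmatched listed point. Hence $V^*\le\min(V,J)$. As $R\le V+J$, we get $V/(R\vee1)\ge V^*/\{2(J\vee1)\}$. By \eqref{eq:mecke},
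\begin{equation}\label{eq:budget}
\int_{{\rm diam}\,\omega\le1}\E\left[\frac{I_\omega(\nu)}{J+n}\P_{\nu+\omega}(A_\omega)\right]\Lambda_n(d\omega)\le2\alpha.
\end{equation}

Similarly, the subconfigurations $\omega'\in\mathcal E$ with $I_{q(\omega')}(\nu-\omega')=1$ are disjoint, and each contains an unmatched source unless $A_{q(\omega')}$ occurs. Thus
\[
1-\Power\ge\int\{1-\P_{\nu+\omega'}(A_{q(\omega')})\}\,d\Gamma,\qquad
d\Gamma=\frac{I_{q(\omega')}(\nu)}{J+n+1}\,\P(d\nu)\,\Lambda_{n+1}|_{\mathcal E}(d\omega').
\]
The event $I_\omega(\nu)=1$ has probability at least $c$, and given this event, $J$ has mean at most $\lambda L^N$. By Jensen's inequality, the total mass $|\Gamma|$ is at least $m$ for a suitable $c_0$.

The likelihood ratio of $\P_{\nu+\omega'}$ with respect to $\P_{\nu+q(\omega')}$ has second moment at most $e^{\Delta^2}$. Two applications of the Cauchy--Schwarz inequality, followed by \eqref{eq:budget}, give
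\[
\int\P_{\nu+\omega'}(A_{q(\omega')})\,d\Gamma\le e^{\Delta^2/2}(2H\alpha|\Gamma|)^{1/2}\le|\Gamma|/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $n=1$ and $d\le1/2$. Let $\mathcal E$ consist of the pairs at distance at most $d$ with $\theta_1+\theta_2\le\Theta$. Since $\Theta>2$, we have $\Lambda_2(\mathcal E)\ge cd^NL^N$. Let $q$ place the total weight at the weighted barycenter. The change from the two positions to their barycenter and difference has unit Jacobian, so the bounds on $p$ allow $H=Cd^N$.

The Fourier transform of $\omega'-q(\omega')$ is bounded by $Cd^2|\xi|^2$. By Plancherel's identity we may take $\Delta=Cad^2$. For $d=c\min(1,\eta)$ with $c$ small, $\Delta^2\le\frac12\log(1/\alpha)$. The condition of Lemma \ref{lem:hidden} then holds as soon as $\sqrt\alpha$ is below a constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stem}]
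The function $g$ has a single critical point, which is nondegenerate. So there is $\delta>0$ such that any function within $\delta$ of $g$ in $C^2(\overline{B(0,r+1)})$ has at most one critical point in that ball.

Place two sources at distance at most $d<1$, and condition the other sources to avoid $B(\tau_1,\rho)$. For small $d$, large $\rho$ and all large $a$, the $C^2$ norm on $\overline{B(0,r+1)}$ of
\[
\frac{y_\gamma(\tau_1+\cdot)}{a(\theta_1+\theta_2)}-g
\]
has mean at most $\delta/4$. With conditional probability at least $1/2$, this norm is at most $\delta$ and there are at most $4\lambda L^N$ other sources. One member of the pair is then unmatched. Isolated pairs are disjoint, so \eqref{eq:mecke} gives
\[
1-\Power\ge cd^NL^Ne^{-\lambda|B(0,\rho)|}/(4\lambda L^N+2),
\]
which is bounded away from zero.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:line}]
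Throughout, $\ell=\log(1/\eta)$ is large, and $\asymp$ denotes equality up to constant factors. Put
\[
n=\lfloor(4b\lambda\ell)^{2/3}\rfloor,\qquad d=e^{-\ell^{0.9}},\qquad G=e^{\ell^{0.8}},
\]
and define $\Sigma$ by
\begin{equation}\label{eq:Sigma}
d\,n^{-2(n-1)}e^{-\Sigma}=\eta\,(2b)^n\sqrt{n!}/\ell.
\end{equation}
Then $\Sigma/\ell\to1$. We verify the hypotheses of Lemma \ref{lem:hidden} in five steps.

(1) {\em The clusters.} Let $\mathcal E$ consist of the configurations $\omega'=\sum_{j=0}^n\theta_j\delta_{\tau_j}$ with the following properties.
\begin{itemize}
\item $\tau_1$ lies in the middle half of an interval $[i/n,(i+1)/n]\subset U(L)$ with $i\in\mathbb Z$, and $\tau_0-\tau_1\in[d,2d]$.
\item For $j\ge2$, $t_j=\tau_j-\tau_1=\pm n^{-2}e^{-s_j}$, where $0\le s_j\le\sqrt\ell$, $|s_i-s_j|\ge n^{-2}$ for $i\ne j$, and $\sum_js_j\in[\Sigma,\Sigma+1]$.
\item $\theta_0,\theta_1\in[1,1+1/n]$, and $\theta_j\in[1+1/n,\Theta-1/n]$ for $j\ge2$.
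\end{itemize}
The slab $\{s\in[0,\infty)^{n-1}:\Sigma\le\sum s_j\le\Sigma+1\}$ has volume at least $\Sigma^{n-2}/(n-2)!$. For a uniform point of the slab,
\[
\P(s_j>\sqrt\ell)\le\Big(1-\frac{\sqrt\ell}{\Sigma+1}\Big)^{n-2}\le e^{-c\ell^{1/6}},\qquad
\P(|s_i-s_j|<n^{-2})\le n^{-2}\E\frac1{s_i+s_j}\le\frac1{n\Sigma}.
\]
The second bound uses that $s_i-s_j$ is uniform given $s_i+s_j$, and that $(s_i+s_j)/\sum_ls_l$ has the Beta$(2,n-3)$ law. So the restrictions on $s$ remove only a fraction $o(1)$ of the slab. Those on the weights have probability at least $cn^{-2}$. Each configuration has at most $(n-1)!$ labelings of the above form. By \eqref{eq:Sigma} and Stirling's formula,
\begin{equation}\label{eq:mass}
\begin{split}
\frac{\Lambda_{n+1}(\mathcal E)}{L}&\ge\frac{c\,\lambda^{n+1}d}{n^2}\Big(\frac2{n^2}\Big)^{n-1}\frac{e^{-\Sigma}\Sigma^{n-2}}{(n-2)!\,(n-1)!}\\
&=\eta\,\frac{(4b\lambda\ell)^n}{(n!)^{3/2}}\,e^{o(n)}=\eta\,e^{3n/2+o(n)}.
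\end{split}
\end{equation}

(2) {\em The map $q$.} Translate so that the grid interval containing the cluster is $[0,1/n]$. A tilde will denote multiplication of a measure, or of its weights, by $e^{-x^2/(4b^2)}$. On the interval this factor is $1+O(n^{-2})$. Let $P$ be the monic orthogonal polynomial of degree $n$ for $\tilde\omega'$, with roots $x_1,\dots,x_n$. By Gaussian quadrature \cite[Section 3.4]{Szego}, there are positive weights $\tilde\vartheta_i$ such that $\sum_i\tilde\vartheta_i\delta_{x_i}$ has the same moments as $\tilde\omega'$ up to order $2n-1$. Removing the tilde defines $q(\omega')=\sum_i\vartheta_i\delta_{x_i}$.

Let $\Pi(x)=\prod_{j=0}^n(x-\tau_j)$. Define $v>0$ and $\pi_j$ by
\[
\pi_j=\frac{v}{\tilde\theta_j\Pi'(\tau_j)^2},\qquad\sum_{j=0}^n\pi_j=1.
\]
Then
\begin{equation}\label{eq:P}
P(x)=\Pi(x)\sum_{j=0}^n\frac{\pi_j}{x-\tau_j},\qquad\tilde\theta_jP(\tau_j)=\frac v{\Pi'(\tau_j)},\qquad\tilde\theta_jP(\tau_j)^2=v\pi_j.
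\end{equation}
Indeed, the first expression is monic of degree $n$ and satisfies the other two identities. It is orthogonal to lower degrees because $\sum_jf(\tau_j)/\Pi'(\tau_j)=0$ when $\deg f<n$. In particular, $v=\int P^2d\tilde\omega'$.

Put $Y=\prod_{j\ge2}|t_j|$. We have $|t_j|\ge n^{-2}e^{-\sqrt\ell}$ and $|t_i-t_j|\ge|t_i|/(2n^2)$ for $i\ne j$. It follows that $\tau_1,\dots,\tau_n$ are at mutual distances at least $1/G$, and that
\[
|\Pi'(\tau_0)|\asymp|\Pi'(\tau_1)|\asymp dY,\qquad|\Pi'(\tau_j)|\ge\tfrac12|t_j|(2n^2)^{-n}Y\quad(j\ge2).
\]
Since $n\log n+\sqrt\ell=o(\log G)$, this gives
\begin{equation}\label{eq:v}
\sum_{j\ge2}\pi_j\le Gd^2,\qquad v\asymp d^2Y^2\asymp\eta^2(4b^2)^n\,n!/\ell^2.
\end{equation}

(3) {\em The image is an allowed configuration.} By \eqref{eq:P}, one root, called $x_1$, lies between $\tau_1$ and $\tau_0$. Let $j\ge2$ and $|x-\tau_j|\le d$. In $\sum_{i\ne j}\pi_i/(x-\tau_i)$, the terms $i=0,1$ have a common constant sign and total modulus at least $1/2$. The other terms total $O(G^2d^2)$. As $\pi_j<d/4$, the function $\pi_j+(x-\tau_j)\sum_{i\ne j}\pi_i/(x-\tau_i)$ changes sign on this range. The remaining roots can therefore be labeled so that $|x_j-\tau_j|\le d$.

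Applying the quadrature rule to $P(x)/(x-x_j)$ and using \eqref{eq:P} yields $\tilde\vartheta_j=-v/\{P'(x_j)\Pi(x_j)\}$. Hence, for $j\ge2$,
\[
\frac{\tilde\vartheta_j}{\tilde\theta_j}=\prod_{\substack{1\le i\le n\\ i\ne j}}\frac{\tau_j-x_i}{x_j-x_i}\ \prod_{\substack{0\le i\le n\\ i\ne j}}\frac{\tau_j-\tau_i}{x_j-\tau_i}=1+O(nGd).
\]
Equality of total masses gives $\tilde\vartheta_1=\tilde\theta_0+\tilde\theta_1+O(n^2Gd)$. So $\vartheta_j=\theta_j+O(n^{-2})$ for $j\ge2$, and $\vartheta_1=2+O(1/n)$. All weights lie in $[1,\Theta]$, and all nodes lie inside the grid interval.

(4) {\em The constant $H$.} Consider a positive measure with $k$ atoms $y_i$, weights $w_i$ and moments $m_0,m_1,\dots$. It is determined among such measures by $m_0,\dots,m_{2k-1}$. Its Hankel determinant is
\[
\mathsf D_k=\det(m_{i+j})_{0\le i,j<k}=\prod_iw_i\prod_{i<j}(y_i-y_j)^2.
\]
The Jacobian of $(w,y)\mapsto(m_0,\dots,m_{2k-1})$ is a confluent Vandermonde determinant, of modulus $\prod_iw_i\prod_{i<j}(y_i-y_j)^4$. Thus
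\[
\prod_i\frac{dw_i\,dy_i}{w_i}=\frac{dm_0\cdots dm_{2k-1}}{\mathsf D_k^2},
\]
and the left side is unchanged by the tilde operation.

For $\tilde\omega'$ we have $\mathsf D_{n+1}=v\mathsf D_n$. Put $\zeta=v^{-1}\int xP^2d\tilde\omega'=\sum_j\pi_j\tau_j$. With $m_0,\dots,m_{2n-1}$ fixed, $P$ is fixed, and the map $(m_{2n},m_{2n+1})\mapsto(v,v\zeta)$ is triangular with unit diagonal. Therefore
\[
\prod_{j=0}^n\frac{d\theta_j\,d\tau_j}{\theta_j}=\frac{dv\,d\zeta}{v}\prod_{i=1}^n\frac{d\vartheta_i\,dx_i}{\vartheta_i}.
\]
By \eqref{eq:v}, $v$ ranges over an interval whose endpoints have bounded ratio, and $|\zeta-x_1|\le3d$. Different grid intervals have disjoint images. Integrating out $v$ and $\zeta$, and using step (3) and the bounds on $p$, the image measure is at most $C^nd\,\Lambda_n$. Since $C^nd\to0$, we may take $H=1$.

(5) {\em The distance $\Delta$.} Let $\sigma=\omega'-q(\omega')$. Expanding $e^{xy/(2b^2)}$ in a power series gives
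\[
\|h*\sigma\|_{L^2}^2=\frac1{2b\sqrt\pi}\iint e^{-(x-y)^2/(4b^2)}d\sigma(x)\,d\sigma(y)
=\frac1{2b\sqrt\pi}\sum_{k\ge2n}\frac{(\int x^kd\tilde\sigma)^2}{(2b^2)^kk!}.
\]
Divide $x^{2n+i}$ by $P^2$. The remainder integrates to zero against $\tilde\sigma$. The quotient is the complete symmetric polynomial of degree $i$ in $x,x_1,x_1,\dots,x_n,x_n$. Hence $|\int x^{2n+i}d\tilde\sigma|\le v\binom{2n+i}{i}n^{-i}$. Using $\binom{2n+i}{i}\le(2n+1)^i$, $(2n)!\ge4^n(n!)^2/(2n+1)$ and \eqref{eq:v}, we obtain
\[
\|h*\sigma\|_{L^2}^2\le\frac{Cv^2}{(2b^2)^{2n}(2n)!}\sum_{i\ge0}\frac1{i!}\Big(\frac{2n+1}{2b^2n^2}\Big)^i\le\frac{Cn\eta^4}{\ell^4}\le\frac{\eta^4}{\ell}.
\]
By \eqref{eq:eta}, we may take $\Delta^2=\log(1/\alpha)/\ell$.

Finally, $\alpha\le\eta$ means $\log(1/\alpha)\ge\ell$, which implies $\Delta^2\le\log(1/\alpha)-\ell+1$. Thus $8H\alpha e^{\Delta^2}\le8e\eta$. By \eqref{eq:mass}, the number $m$ in Lemma \ref{lem:hidden} is at least $\eta e^{3n/2+o(n)}$, which exceeds $8e\eta$. The lemma gives $\Miss(\alpha)\ge\eta e^{3n/2+o(n)}$, as required.
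\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{CS} D. Cheng and A. Schwartzman. Multiple testing of local maxima for detection of peaks in random fields. {\em Ann. Statist.} 45:529--556, 2017. Theorem numbers refer to arXiv:1405.1400 (May 2014).
\bibitem{Donoho} D. L. Donoho. One-sided inference about functionals of a density. {\em Ann. Statist.} 16:1390--1420, 1988.
\bibitem{GN} \'E. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.
\bibitem{KMW} G. Kulaitis, A. Munk and F. Werner. What is resolution? A statistical minimax testing perspective on superresolution microscopy. {\em Ann. Statist.} 49:2292--2312, 2021.
\bibitem{LP} G. Last and M. Penrose. {\em Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Li} W. Li. Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry. arXiv:2407.10313, 2024.
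\bibitem{Lindsay} B. G. Lindsay. Moment matrices: applications in mixtures. {\em Ann. Statist.} 17:722--740, 1989.
\bibitem{LZ} P. Liu and H. Zhang. Mathematical theory of computational resolution limit in multi-dimensions. arXiv:2103.11632, 2021.
\bibitem{MC} V. I. Morgenshtern and E. J. Cand\`es. Super-resolution of positive sources: the discrete setup. {\em SIAM J. Imaging Sci.} 9:412--444, 2016.
\bibitem{Sage} D. Sage et al. Quantitative evaluation of software packages for single-molecule localization microscopy. {\em Nature Methods} 12:717--724, 2015.
\bibitem{SRR} G. Schiebinger, E. Robeva and B. Recht. Superresolution without separation. {\em Inf. Inference} 7:1--30, 2018.
\bibitem{SGA} A. Schwartzman, Y. Gavrilov and R. J. Adler. Multiple testing of local maxima for detection of peaks in 1D. {\em Ann. Statist.} 39:3290--3319, 2011.
\bibitem{SM} M. Shahram and P. Milanfar. Imaging below the diffraction limit: a statistical analysis. {\em IEEE Trans. Image Process.} 13:677--689, 2004.
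\bibitem{Szego} G. Szeg\H{o}. {\em Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.
\bibitem{WLJC} C. Wen, J. Lu, Q. Jiang and C. K. Chui. Fisher information and the minimum mean-square error for locating closely spaced point sources. arXiv:2610.32018, 2026.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. {\em Ann. Statist.} 48:1981--2007, 2020.
\end{thebibliography}

\end{document}
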